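# A path-free analysis of ε-relaxation for linear network flow problems

Claude

*Autonomous unpublished manuscript*

We give short, self-contained proofs of the main results of Bertsekas and Eckstein on ε-relaxation. For a feasible minimum-cost flow problem with integer data, $N$ nodes, no parallel arcs, and arc costs bounded in absolute value by $C$, the scaled sweep implementation finds an optimal flow in $O(N^3\log NC)$ time. Under their assumptions on initialization and message delivery, the totally asynchronous implementation terminates. Both results follow from one pigeonhole lemma on prices, which also gives the $O(NA\log NC)$ bound for a scaled auction algorithm on feasible assignment problems with $A$ arcs. The proofs use no paths, cycles, or flow decompositions.

*Key words:* Network flows, ε-relaxation, cost scaling, complexity, asynchronous algorithms.

## 1. Introduction

The ε-relaxation method solves a minimum-cost flow problem by operations that each involve one node and its incident arcs. Its analysis has been less local. Optimality is proved by examining cycles, prices are bounded by examining paths, and the asynchronous version receives a separate argument about prices that tend to infinity.

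This paper reproves the two main results of Bertsekas and Eckstein, the serial complexity bound [3, Proposition 4] and asynchronous termination [3, Proposition 5], for the same algorithms and under the same hypotheses. The central observation concerns the amounts by which the prices have risen. If one of these $N$ numbers is very large, there is a wide gap somewhere below it, and no node above such a gap can have positive surplus. This remains true when the two ends of an arc disagree about its flow in the way the asynchronous algorithm permits.

Section 2 formulates the problem and reviews earlier proofs. Section 3 describes the method, and Section 4 proves the gap lemma and counts operations. Section 5 obtains the $O(N^3\log NC)$ bound, and Section 6 treats the auction algorithm. Section 7 proves asynchronous termination, and Section 8 concludes. No proof relies on a cited result.

## 2. History and overview

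We are given a directed graph with $N$ nodes and $A$ arcs. It has no loops and at most one arc in each direction between two nodes, so $A\le N^2$. The problem is

$$\text{minimize}\ \sum_{(i,j)}a_{ij}f_{ij}\quad\text{subject to}\quad \sum_j f_{ij}-\sum_j f_{ji}=s_i,\qquad b_{ij}\le f_{ij}\le c_{ij}.\tag{MCF}$$

All data are integers, $\sum_i s_i=0$, and $|a_{ij}|\le C$, where $C\ge1$. We assume that (MCF) is feasible, and charge unit time for an arithmetic operation.

To treat upper and lower bounds together, we give each arc a reverse. For an original arc $e=(i,j)$ and its reverse $\bar e=(j,i)$, put

$$(a_e,c_e,f_e)=(a_{ij},c_{ij},f_{ij}),\qquad (a_{\bar e},c_{\bar e},f_{\bar e})=(-a_{ij},-b_{ij},-f_{ij}),\qquad \bar{\bar e}=e.$$

Let $E$ be the set of these $2A$ arcs and $E(i)$ the set of those leaving $i$. A *flow* is a vector $f\in\mathbb R^E$ with $f_e+f_{\bar e}=0$ for all $e$. For any $f\in\mathbb R^E$, the *surplus* of node $i$ is

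$$g_i=s_i-\sum_{e\in E(i)}f_e.\tag{1}$$

The surpluses of a flow sum to zero. A flow is *feasible* if $f\le c$ and $g=0$. We say that $f$ and a vector $p$ of node *prices* satisfy *ε-complementary slackness* (ε-CS) if

$$f_e<c_e\ \Longrightarrow\ p_i\le p_j+a_e+\varepsilon\qquad\text{for all }e=(i,j)\in E.\tag{2}$$

A standing assumption of [3] is that costs and initial prices are multiples of ε. Dividing by ε, we may therefore run the method with $\varepsilon=1$ and integer costs and prices.

### *Earlier analyses*

The method and its sweep implementation are due to Bertsekas [2]. The scaling analysis originates with Goldberg and Tarjan [10], who showed that a node has $O(N)$ price rises per phase by comparing the current flow with the flow from the previous phase.

The accounts known to us [1, 3, 4, 5, 10, 14] make this comparison along a path joining a node of positive surplus to one of negative surplus. They first produce the path, by flow decomposition or by a reachability argument, and then add the slackness inequalities along it in both directions. Asynchronous termination is treated separately in [3, 5]. Asymptotically faster algorithms now exist [6, 11], but their analyses concern other methods.

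The present proof makes the following replacements.

| Step | In [3] | Here |
|---|---|---|
| Optimality | Negative-cycle criterion | Rounding the prices |
| Price bound | Flow decomposition and a min-max path functional $\beta(p)$ | One arc across a gap |
| Saturating pushes | Alternating price rises at the ends of an arc | Included in the scanning cost |
| Number of sweeps | Acyclicity, topological order, predecessor sets | Pushes move forward in a list |
| Asynchronous termination | Three cases, with the proof of one invariant omitted | The same price bound, then one monotonicity argument |

### *Sources of the ideas*

We keep the comparison with an earlier flow from [10], and the count of sweeps by price rises from [2, 3]. Charging work to the traversal of arc lists is also standard. That an unoccupied level of node labels exposes a cut is familiar from the gap heuristic for maximum flow [7] and from the push-relabel algorithms of Frank and Miklós [8]. Level sets of a difference of price vectors occur in the proximity theory of discrete convex analysis [12]. The rounding in Proposition 1 is known for assignment problems; see Gabow and Tarjan [9] and Valencia and Vargas [13, Proposition 2.8].

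Our contribution is the form of the gap argument in Lemma 2, which allows arbitrary reference prices and inconsistent flow estimates, and the resulting common proof of the serial and asynchronous results.

## 3. The ε-relaxation method

We first show that approximate slackness suffices for optimality.

**Proposition 1.** *If a feasible flow $f$ and integer prices $p$ satisfy 1-CS for the costs $(N+1)a_e$, then $f$ is optimal for* (MCF).

**Proof.** The $N$ prices miss some residue modulo $N+1$. After adding a common integer to them, we may suppose that no $p_j+1$ is divisible by $N+1$. Put

$$r_j=\left\lfloor\frac{p_j}{N+1}\right\rfloor=\left\lfloor\frac{p_j+1}{N+1}\right\rfloor.$$

If $e=(i,j)$ has $f_e<c_e$, then $p_i\le(p_j+1)+(N+1)a_e$, so $r_i\le r_j+a_e$. Let $f'$ be any feasible flow. Since $f'-f$ has zero net outflow at every node, the cost of $f'$ minus that of $f$ equals

$$\sum_{e=(i,j):\ f'_e>f_e}(a_e+r_j-r_i)(f'_e-f_e)\ \ge\ 0.\qquad\square$$

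### *The up iteration*

An arc $e=(i,j)$ is *admissible* if $f_e<c_e$ and $p_i=p_j+a_e+1$. Each node $i$ keeps a *push list* of distinct arcs of $E(i)$. The list is *complete* if it contains all the admissible arcs of $E(i)$.

The method starts from an integer flow $f\le c$ and integer prices $p^0$ that satisfy 1-CS, with complete push lists. While some node $i$ has $g_i>0$, it chooses such a node and performs the following *up iteration*.

*Step 1 (Search).* Delete inadmissible arcs from the top of the push list of $i$. If the list becomes empty, go to Step 3. Otherwise, stop if $g_i=0$, and go to Step 2 if $g_i>0$.

*Step 2 (Push).* Let $e$ be the top arc. Add $\min\{g_i,\,c_e-f_e\}$ to $f_e$ and subtract it from $f_{\bar e}$. Go to Step 1.

*Step 3 (Price rise).* Set

$$p_i:=\min\{p_j+a_e+1\mid e=(i,j)\in E(i),\ f_e<c_e\},\tag{3}$$

and rebuild the push list from the admissible arcs of $E(i)$. Stop if $g_i=0$, and otherwise go to Step 1.

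By feasibility, the set in (3) can be empty only when $g_i=0$, and in that case $p_i$ is raised by 1. A price rise with $g_i=0$ is *degenerate* and may be skipped. A push is *saturating* if it makes $f_e=c_e$.

**Lemma 1.** *The method preserves integrality, $f\le c$, 1-CS, and completeness of the push lists. Moreover:*

(a) *A push creates no admissible arc. A price rise at $i$ increases $p_i$ by at least 1 and leaves no admissible arc entering $i$.*

(b) *A node with negative surplus still has its initial price.*

**Proof.** A push on $e=(i,j)$ preserves integrality and $f\le c$, and decreases only $f_{\bar e}$. Since $p_j=p_i+a_{\bar e}-1$, the arc $\bar e$ satisfies (2) and is inadmissible.

When Step 3 is reached, no arc of $E(i)$ is admissible, so every term in (3) is an integer greater than $p_i$. After the rise, (2) holds on the arcs leaving $i$ by construction, and its price inequality is strict on the unsaturated arcs entering $i$. Any new admissible arc thus leaves $i$ and is on the rebuilt list.

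Finally, a price changes only at a node with nonnegative surplus, and a nonnegative surplus never becomes negative. □

## 4. Complexity analysis

### *The gap lemma*

The next lemma does not refer to any algorithm. In the serial method $f_e+f_{\bar e}=0$; the inequality is allowed for the sake of Section 7.

**Lemma 2.** *Let $f^*$ be a feasible flow satisfying γ-CS with prices $p^*$, where $\gamma\ge0$. Let $f\in\mathbb R^E$ satisfy 1-CS with prices $p$, and suppose that $f\le c$ and $f_e+f_{\bar e}\ge0$ for all $e$. Let $g$ be the surplus vector of $f$. If $p_i\le p_i^*$ whenever $g_i<0$, then*

$$p_v\le p^*_v+(N-1)(\gamma+1)\qquad\text{whenever }g_v>0.$$

**Proof.** Put $d=p-p^*$ and $\Delta=\gamma+1$. Suppose that $g_v>0$ and $d_v>(N-1)\Delta$. There are only $N-1$ other nodes, so one of the $N$ intervals

$$\big((k-1)\Delta,\ k\Delta\big],\qquad k=0,1,\dots,N-1,$$

contains no $d_i$. Fix such a $k$, and let $S=\{i\mid d_i>k\Delta\}$. This set contains $v$ and no node of negative surplus. Hence

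$$0<\sum_{i\in S}g_i=\sum_{i\in S}\ \sum_{e\in E(i)}(f^*_e-f_e).$$

A pair $e,\bar e$ with both ends in $S$ contributes $-(f_e+f_{\bar e})\le0$ to the sum. So some arc $e=(i,j)$ with $i\in S$ and $j\notin S$ has $f_e<f^*_e$. Then $f_e<c_e$ and $f^*_{\bar e}<-f_e\le f_{\bar e}\le c_{\bar e}$, and the two slackness conditions give

$$p_i\le p_j+a_e+1,\qquad p^*_j\le p^*_i-a_e+\gamma.$$

Adding them gives $d_i\le d_j+\Delta$. This is impossible, because $d_i>k\Delta$ and $d_j\le(k-1)\Delta$. □

**Lemma 3.** *If some feasible flow satisfies γ-CS with prices $p^*\ge p^0$, where $\gamma\ge0$, then the number of price rises at each node is at most*

$$K=\max_i\,(p^*_i-p^0_i)+(N-1)(\gamma+1)+1.\tag{4}$$

**Proof.** Between the $k$th and $(k+1)$st rises at $v$ there is a moment when $g_v>0$. Indeed, a degenerate rise ends its iteration, and the next iteration at $v$ begins with positive surplus. At that moment $p_v\ge p_v^0+k$, and Lemma 1 supplies the hypotheses of Lemma 2. Hence $k\le K-1$. □

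### *Counting operations*

In the rest of this section, $K\ge1$ is any bound on the number of price rises per node.

**Lemma 4.** *There are $O(AK)$ saturating pushes, and the first $I$ up iterations take $O(AK+I)$ time.*

**Proof.** The push list of $i$ is built at most $K+1$ times, each time in $O(|E(i)|)$ steps. Thus Step 3 takes $O(AK)$ time in all, and $O(AK)$ list entries are ever created or deleted. Each saturating push is followed immediately by the deletion of its arc. A nonsaturating push makes $g_i=0$, so there is at most one per iteration. □

### *The sweep implementation*

The nodes are kept in a linked list, and a node moves to the head whenever its price rises. A *sweep* visits each node once, in the order the list had when the sweep began, and performs an up iteration there if the surplus is positive. Sweeps are repeated until the flow is feasible. The list is *compatible* if $i$ precedes $j$ for every admissible arc $(i,j)$.

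**Proposition 2.** *Started with a compatible list, the sweep implementation terminates in $O(N^2K)$ time.*

**Proof.** By Lemma 1(a), the list remains compatible. In a sweep without a price rise, every push therefore goes to a node not yet visited. Each node has nonpositive surplus after its visit and receives nothing afterwards. Since the surpluses sum to zero, such a sweep ends with a feasible flow.

There are thus at most $NK+1$ sweeps and $N(NK+1)$ visits. The result follows from Lemma 4 and $A\le N^2$. □

## 5. Cost scaling

The scaled algorithm of [3] has $M=\lfloor\log_2((N+1)C)\rfloor+1$ phases. Phase $m$ runs the sweep implementation with the costs

$$a_e(m)=\operatorname{Trunc}\big((N+1)a_e/2^{M-m}\big),$$

where Trunc rounds toward zero. We have $a_{\bar e}(m)=-a_e(m)$ and

$$|a_e(1)|\le1,\qquad |a_e(m)-2a_e(m-1)|\le1,\qquad a_e(M)=(N+1)a_e.\tag{5}$$

The first phase starts from any integer prices that differ from one another by $O(N)$. Each later phase starts from twice the final prices of the preceding phase.

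The starting flow and node list may be chosen by any $O(N^2)$-time rule that gives an integer flow $f\le c$, 1-CS, and compatibility. This covers both rules in [3]. The simpler one takes the previous flow (in the first phase, the lower bounds) and saturates every arc $e=(i,j)$ with $p_i>p_j+a_e(m)$. No arc is then admissible, so any list is compatible.

**Proposition 3.** *The scaled ε-relaxation algorithm finds an optimal flow of a feasible problem* (MCF) *in $O(N^3\log NC)$ time.*

**Proof.** We apply Lemma 3 to each phase. In the first, let every $p_i^*$ equal $\max_jp^0_j$. By (5), any feasible flow satisfies 1-CS with $p^*$, so $K=O(N)$.

In phase $m>1$, let $f^*$ and $p$ be the final flow and prices of phase $m-1$, and take $p^*=p^0=2p$. If $e=(i,j)$ has $f^*_e<c_e$, then

$$2p_i\le2p_j+2a_e(m-1)+2\le2p_j+a_e(m)+3.$$

So we may take $\gamma=3$, which gives $K=4N-3$.

By Proposition 2, each of the $M=O(\log NC)$ phases takes $O(N^3)$ time. By Proposition 1, the last flow is optimal. □

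Feasibility need not be known in advance. Stop if a node exceeds the explicit bound (4), or if the set in (3) is empty while $g_i>0$. Either event proves infeasibility, and the operation count is valid until it occurs.

## 6. The auction algorithm

In an assignment problem, every original arc leads from a source ($s_i=1$) to a sink ($s_j=-1$) and has bounds 0 and 1. Following [3], a *bid* is an up iteration at an unassigned source, followed by one at the sink that receives its unit of flow. The second iteration is made even if the sink has zero surplus, and degenerate rises are not skipped. Unassigned sources are kept in a list, in any order.

We use the costs $a_e(m)$ and start every phase with $f=0$. The first phase starts with $p=0$. Each later phase doubles the previous prices and then subtracts 2 at the sources.

**Proposition 4.** *This scaled auction algorithm solves a feasible assignment problem in $O(NA\log NC)$ time.*

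**Proof.** For $f=0$, 1-CS requires $p_i\le p_j+a_e(m)+1$ on every original arc $e=(i,j)$. This holds at the start of the first phase, by (5).

It also holds at the end of a phase. If $f_e=0$, this is 1-CS. If $f_e=1$, the last iteration at $j$ ended with its only unsaturated arc, $\bar e$, admissible. Neither price has changed since then, so $p_i=p_j+a_e(m)-1$. By (5), the inequality then holds at the start of the next phase.

Only the first iteration at a sink in a phase begins with zero surplus, so the proofs of Lemmas 1, 3 and 4 are unchanged. Choosing $p^*=0$ in the first phase, and the doubled final prices of the previous phase thereafter, gives $K=O(N)$ as in Proposition 3. Every bid contains a saturating push, so Lemma 4 bounds the time per phase by $O(NA)$. Proposition 1 gives optimality. □

## 7. The asynchronous implementation

Each node $i$ is now a processor. It stores $p_i$ and, for each $e=(i,j)\in E(i)$, a flow estimate $f_e$ and a copy $q_e$ of $p_j$. The estimates $f_e$ and $f_{\bar e}$ belong to different processors and need not sum to zero. Surpluses are still defined by (1).

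At each of the times $t_0<t_1<\cdots$, which tend to infinity, a node is idle, attempts an iteration, or receives messages.

*Attempting an iteration.* If $g_i>0$, node $i$ performs an up iteration, or an initial part of one containing at least one push or price rise. It uses $q_e$ in place of $p_j$, and a push on $e$ changes only $f_e$. As before, it raises its price only when none of its arcs is admissible.

*Receiving a message.* A message to $i$ about $e=(i,j)$ contains the values $p_j(t')$ and $f_{\bar e}(t')$ from some earlier time $t'$. It is discarded if $p_j(t')<q_e$. Otherwise node $i$ sets $q_e:=p_j(t')$, and also sets

$$f_e:=\min\{f_e,\,-f_{\bar e}(t')\}\qquad\text{if }\ p_i-p_j(t')<\alpha_e.\tag{6}$$

Here $\alpha_e=a_e-\frac12$ for an original arc and $\alpha_e=a_e+\frac12$ for a reverse arc, so $\alpha_{\bar e}=-\alpha_e$. Since prices are integers, (6) is exactly the pair of acceptance rules in [3], including their treatment of ties.

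The following conditions are implied by Assumptions 1–3 of [3], together with its standing conventions on integrality and capacities.

**Assumption 1.** Every node attempts infinitely many iterations and receives infinitely many messages about each of its arcs.

**Assumption 2.** For every $t$, all messages received sufficiently late were generated after $t$.

**Assumption 3.** Initially all stored values are integers, $f\le c$, and every $e=(i,j)\in E$ satisfies

$$q_e\le p_j,\tag{7a}$$

$$f_e<c_e\ \Longrightarrow\ p_i\le q_e+a_e+1,\tag{7b}$$

$$f_e+f_{\bar e}\ge0.\tag{7c}$$

**Lemma 5.** *The conditions of Assumption 3 hold after every push, price rise and message. Each price rise is by at least 1, and a node with negative surplus has its initial price.*

**Proof.** We use induction on the operations. Simultaneous operations at different nodes may be taken in any order, since they use only local or earlier data. Integrality and $f\le c$ are clearly preserved.

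As in Lemma 1, a price rise is by at least 1, and pushes and price rises preserve (7b). They only increase $f$ and $p$, so they also preserve (7a) and (7c).

A message preserves (7a) because $p_j$ has never decreased. It preserves (7b) because $q_e$ does not decrease, and $f_e$ decreases only if $p_i\le q_e+a_e$ for the new $q_e$.

For (7c), suppose that (6) lowers $f_e$ to $-f_{\bar e}(t')$. In any message test that $j$ has made about $\bar e$ since $t'$, its own price was at least $p_j(t')$, and the reported price of $i$ was at most the present $p_i$. The difference it tested was therefore at least

$$p_j(t')-p_i>-\alpha_e=\alpha_{\bar e},$$

and the test failed. So $f_{\bar e}$ has not decreased since $t'$, and (7c) still holds.

Messages cannot decrease a surplus, so the last assertion follows as in Lemma 1. □

**Proposition 5.** *If* (MCF) *is feasible and Assumptions 1–3 hold, the asynchronous algorithm terminates. That is, from some time on, $g=0$ and every $e=(i,j)\in E$ satisfies $q_e=p_j$ and $f_e+f_{\bar e}=0$.*

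**Proof.** By (7a) and (7b), $f$ satisfies 1-CS with the true prices $p$. Any feasible flow satisfies γ-CS with $p^*=p^0$ for large enough γ. Lemma 5 supplies the other hypotheses of Lemma 2, so the proof of Lemma 3 applies and there are finitely many price rises. By Assumptions 1 and 2, there is a time after which the prices are constant, all messages received carry the final prices, and all copies $q_e$ are correct.

Consider a pair of mutually reverse arcs after this time. Exactly one of them, say $e=(i,j)$, has $p_i-p_j<\alpha_e$. This arc is inadmissible, so $f_e$ can only decrease. The test (6) fails for $\bar e$, so $f_{\bar e}$ can only increase. Both are integers and $-f_e\le f_{\bar e}\le c_{\bar e}$, so both become constant. Node $i$ eventually receives the final value of $f_{\bar e}$, and then (6) and (7c) give $f_e+f_{\bar e}=0$.

Thus $f$ eventually becomes a constant flow, whose surpluses sum to zero. None is positive, since the next attempt at such a node would change a flow or a price. Hence $g=0$. □

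## 8. Conclusions

The serial complexity and the asynchronous termination of ε-relaxation both rest on Lemma 2. The first then follows by counting list entries and sweeps, and the second by monotonicity on a single arc. The path functional $\beta(p)$ of [3] is not needed, and we have not rederived the intermediate estimates stated in terms of it.

The common proof also shows that the bound (4) holds in the asynchronous algorithm, whatever the delays. In particular, an asynchronous scaling phase that satisfies Assumption 3 and starts from the doubled final prices of the previous phase has at most $4N-3$ price rises per node. This bounds neither elapsed time nor the number of messages, which the model leaves unrestricted.
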